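# Dual-Mandate Patrols Revisited: A Short Regret Proof for LIZARD

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangers in a protected area must detect illegal activity while they are still learning where it occurs. The LIZARD algorithm of Xu et al. (2021) treats this task as a combinatorial bandit with Lipschitz rewards. Its published analysis imports a general theorem on combinatorial bandits, reworks that theorem for tighter confidence bounds, and sums the result over phases of discretization. We replace all three stages with one counting argument whose only outside ingredient is Hoeffding's inequality. On a fixed grid, we recover the published bound with its main learning term reduced by a factor of $\sqrt N$, where $N$ is the number of targets. On an adaptive grid, we recover the rate $T^{2/3}(\log T)^{1/3}$. We also show that the published prefactor of this rate is incorrect, find the correct one, and restore the claimed linear dependence on $N$ by a small change to the schedule.

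## 1 Introduction

Protecting wildlife from poaching means dividing limited patrol hours among many locations. Each patrol serves two purposes: it removes snares, and it reveals where snares tend to be. Xu et al. (2021) designed LIZARD to balance the two. For $N$ targets, Lipschitz constant $L$, and horizon $T$, their main result (their Theorem 5) bounds the regret by

$$O\Big(NL\Delta T+\sqrt{N^3\Delta^{-1}T\log T}+N^2L\Delta^{-1}\Big)\tag{1}$$

when effort lies on a grid of gap $\Delta$, and by

$$O\big(L^{4/3}N\,T^{2/3}(\log T)^{1/3}\big)\tag{2}$$

when the grid is refined over time.

However, a reader who wants to check these bounds must also work through the CUCB analysis of Chen et al. (2016). That analysis is used once as a black box and once in modified form, with some steps left to the original.

In this paper, we give a self-contained proof from three observations:

1. An arm spoils at most two rounds in expectation, by being new or badly estimated.
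2. In every other round, the regret is at most the rounding error plus the confidence widths of the arms pulled.
3. With $m$ arms, the $k$-th smallest sample count behind these widths is at least $k/m$.

*None of these observations depends on when an arm becomes available*, so one argument handles both fixed and adaptive grids.

We prove (1) in a stronger form. Xu et al. derive (2) with $T$ as the dominating variable, and we prove that rate in $T$ for their algorithm. If the constant in (2) is read as independent of $N$ and $L$, then (2) is false: the correct prefactor is $L^{1/3}N^{4/3}$. Deleting $N$ from the refinement schedule gives the prefactor $L^{1/3}N$ claimed in their appendix, which implies (2) for $L\ge1$.

## 2 Background

Regret bounds for combinatorial bandits have usually been reached through suboptimality gaps. Chen et al. (2016) and Kveton et al. (2015) count the plays of bad super arms at each gap size, then optimize a threshold between small and large gaps. The latter obtain the order of learning regret that appears in our Theorem 1, for the untightened index. Closest to our setting, Zuo and Joe-Wong (2021) study budget allocation on a fixed grid tuned to a known horizon. They follow the shorter threshold argument of Wang and Chen (2017). Our proof uses no gaps or thresholds.

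The simplest general method we know is the confidence-sum analysis, presented by Foster and Rakhlin (2023) and applied to semi-bandits by Sankararaman and Slivkins (2021). It bounds regret by a sum of widths, regroups that sum by arm, and combines the arms by concavity. Continuous actions and an unknown horizon are then commonly handled by discretizing and restarting in phases (Kleinberg 2004). Our proof belongs to this family, and its saving over this template is smaller than its saving over the published proof. It drops the regrouping, the concavity step, and the phase-by-phase regret analysis.

The individual tools are not new. The union bound over sample sizes goes back at least to Auer, Cesa-Bianchi, and Fischer (2002). We take the idea of sorting widths from the eluder-dimension analysis of Russo and Van Roy (2013). Tightening an index by a Lipschitz minimum over other arms, while preserving optimism, appears in Slivkins (2014).

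## 3 Problem Description

We use the model of Xu et al. There are $N$ targets with feature vectors $\vec y_i$. In round $t$, the defender chooses an effort vector $\vec\beta^{(t)}\in[0,1]^N$ whose entries sum to at most a budget $B$. Each target $i$ then returns an outcome which, given the past and this choice, is Bernoulli with mean $\mu_i(\beta_i^{(t)})$. Outcomes within a round may be dependent. Throughout, $T\ge3$, $L>0$, and logarithms are natural.

### 3.1 Domain Characteristics

**Decomposability.** An effort vector earns $\mu(\vec\beta)=\sum_i\mu_i(\beta_i)$. With $\vec\beta^\star$ an optimal feasible vector in $[0,1]^N$, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mu(\vec\beta^\star)-\mu(\vec\beta^{(t)})\big).$$

**Lipschitz-continuity and monotonicity.** Rewards are $L$-Lipschitz in effort and in a feature distance $\mathcal D$. They are nondecreasing in effort, with $\mu_i(0)=0$.

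An *arm* is a pair $a=(i,\psi)$ of a target and an effort level, and we write $\mu(a)=\mu_i(\psi)$. For arms $a=(i,\psi)$ and $b=(u,\psi')$, the assumptions give

$$\mu(a)\le\mu(b)+L\,\mathrm{dist}(a,b),\qquad \mathrm{dist}(a,b)=\max\{0,\psi-\psi'\}+\mathcal D(\vec y_i,\vec y_u).\tag{3}$$

They also imply that one round costs at most $R_{\max}=N\min\{1,L\}$.

## 4 The LIZARD Algorithm

In round $t$, the available effort levels are $\Psi_t=\{0,\Delta_t,2\Delta_t,\dots\}\cap[0,1]$. Even spacing is implicit in the original analysis, where the gap bounds both the rounding error and the number of levels.

### 4.1 Upper Confidence Bounds with Similarity

Let $n_t(a)$ be the number of pulls of arm $a$ before round $t$, and let $\bar\mu_t(a)$ be their average outcome. Define

$$r_t(a)=\sqrt{\frac{3\log t}{2n_t(a)}},\qquad \mathrm{selfUCB}_t(a)=\bar\mu_t(a)+r_t(a),$$

with $\bar\mu_t(a)=0$ and $r_t(a)=\infty$ for an unpulled arm. The tightened index is $0$ for arms of zero effort. For other arms it is

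$$\mathrm{UCB}_t(a)=\min_b\big\{\mathrm{selfUCB}_t(b)+L\,\mathrm{dist}(a,b)\big\},\tag{4}$$

where $b$ ranges over the available arms.

The formula printed by Xu et al. has the two effort levels in $\mathrm{dist}$ interchanged. We use the orientation drawn in their Figure 3(c), which is the one that monotonicity justifies.

### 4.2 Super Arm Selection

A *super arm* consists of one available arm per target, with total effort at most $B$. Let $U_t$ denote either $\mathrm{selfUCB}_t$ or $\mathrm{UCB}_t$. LIZARD pulls a super arm $S_t$ maximizing $\sum_{a\in S_t}U_t(a)$, with ties broken arbitrarily.

## 5 Regret Analysis

We treat fixed grids first and adaptive grids second. Both theorems hold for either index, so they cover Theorems 2, 3, and 5 of Xu et al. together. We then obtain their remaining guarantees from the same argument. The appendices give complete proofs.

### 5.1 Fixed Discretization

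**Theorem 1.** *With a fixed gap $\Delta\in(0,1]$ and either index, LIZARD satisfies*

$$\mathrm{Reg}(T)\le NL\Delta T+7\sqrt{N^2\Delta^{-1}T\log T}+4N^2L\Delta^{-1}.$$

*Proof sketch.* The first term pays for rounding the optimum down to the grid, and the last pays for spoiled rounds. The middle term bounds the widths in all other rounds: with $m$ arms, the $k$-th largest of these is at most $\sqrt{6m\log T/k}$. See Appendix A. ∎

This implies (1), with $N^2$ in place of $N^3$ under the square root.

### 5.2 Adaptive Discretization

For a parameter $\kappa\ge1$ and $k=0,1,\dots$, set

$$x_k=\kappa\,8^k/L^2,\qquad T_k=\max\{0,\;x_k\log x_k\}.$$

Round $t$ belongs to the first phase $k$ with $t\le T_0+\dots+T_k$, and it uses $\Delta_t=2^{-k}$. Observations are kept from one phase to the next. Algorithm 2 of Xu et al. is the case $\kappa=N$, with a negative phase length read as zero.

**Theorem 2.** *With either index, adaptively discretized LIZARD satisfies the following.*

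*(a) If $\kappa=N$, then $\mathrm{Reg}(T)\le20\,L^{1/3}N^{4/3}\,T^{2/3}(\log T)^{1/3}$.*

*(b) If $\kappa=1$ and $T\ge N^3L$, then $\mathrm{Reg}(T)\le27\,L^{1/3}N\,T^{2/3}(\log T)^{1/3}$.*

*Proof sketch.* The proof of Theorem 1 already allows the grid to grow. We substitute two estimates that follow from the schedule:

$$\Delta_t^3\le\frac{2\kappa\log T}{L^2t}\quad(t\le T),\qquad\qquad \Delta_T^3\ge\frac{\kappa\log T}{16L^2T}\quad(\text{if }\Delta_T<1).\tag{5}$$

See Appendix B. ∎

The condition on $T$ in (b) only absorbs a term of order $T^{1/3}$. The original proof discards a term of that order as well.

The prefactor in (a) cannot be improved, because rounding alone can cost that much.

**Example 3.** Let $B=1$, $N=3\cdot2^p$ for an integer $p\ge1$, and $L\le N$. Give every target the reward $\mu_i(\beta)=L\min\{\beta,1/N\}$, so the optimal value is $L$.

Take $T$ large enough that $\Delta_T=2^{-k}$ with $k\ge p$. Then $1/N=2^{k-p}\Delta_T/3$, so every level used up to time $T$ is at least $\Delta_T/3$ away from $1/N$. Every vector played therefore earns

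$$\mu(\vec\beta)=\frac L2\sum_i\Big(\beta_i+\frac1N-\Big|\beta_i-\frac1N\Big|\Big)\le L-\frac{NL\Delta_T}{6}.$$

By (5),

$$\mathrm{Reg}(T)\ge\tfrac1{16}\,\kappa^{1/3}L^{1/3}N\,T^{2/3}(\log T)^{1/3}.$$

For $\kappa=N$, this is $N^{1/3}/(16L)$ times the expression in (2). Hence (2) cannot hold with an absolute constant under the published schedule, even when $B=L=1$. Both parts of Theorem 2 are tight on this example up to absolute constants.

### 5.3 Tightening Confidence Bounds

To handle the index (4), Xu et al. repeat the CUCB analysis with $\mathrm{UCB}_t-\bar\mu_t$ as a two-sided confidence radius. That quantity can be negative, so we argue differently. We use only that

$$\mu(a)\le U_t(a)\le\mathrm{selfUCB}_t(a)\quad\text{for every available arm }a\tag{6}$$

whenever all the untightened bounds are valid. Any further tightening that preserves (6) is covered too, such as capping the index of $(i,\psi)$ at $1$ or at $L\psi$.

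The argument also gives their Theorem 4, which concerns nonadditive rewards. Consider $m$ arms with outcomes in $[0,1]$, i.i.d. across rounds, whose means satisfy the inequality in (3). Playing a super arm $S$ reveals the outcomes of its arms and has expected reward $F(S,\mu)$. Assume that $F$ is nondecreasing in $\mu\in[0,1]^m$ and that, for some $\gamma>0$ and $\omega\in(0,1]$,

$$|F(S,\mu)-F(S,\mu')|\le\gamma\max_{a\in S}|\mu(a)-\mu'(a)|^\omega.$$

**Theorem 4.** *Suppose each round plays a maximizer of $F(\cdot,U_t)$, with indices capped at $1$, and one round costs at most $R_{\max}$. Then*

$$\mathrm{Reg}(T)\le\frac{2\gamma}{2-\omega}(6m\log T)^{\omega/2}\,T^{1-\omega/2}+2mR_{\max}.$$

This is the published bound with $2$ in place of $1+\pi^2/3$.

Finally, LIZARD can include historical outcomes in its averages while computing radii from online pulls only. We cover both the fixed-sample model of Banerjee et al. (2022) and history gathered adaptively.

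**Corollary 5.** *If each arm has a fixed number of independent historical samples, entered individually or as one averaged sample, then Theorems 1, 2, and 4 hold unchanged. If the history instead comes from $H$ rounds of an arbitrary policy and is entered individually, the bounds grow by at most $3HmR_{\max}$, where $m$ is the number of arms at time $T$. The latter holds whether or not the radii count historical pulls.*

The added term is constant in $T$ on a fixed grid and is $O(T^{1/3})$ on an adaptive grid.

## 6 Conclusion

The regret guarantees of LIZARD follow from one inequality, obtained by setting aside at most two rounds per arm in expectation and sorting the remaining pulls by sample count. Grid refinement, Lipschitz tightening, and historical data all fit within that argument. The inequality also shows that the published schedule refines the grid too slowly, and that removing $N$ from it improves the worst-case regret by a factor of order $N^{1/3}$ at long horizons.

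## References

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47: 235–256.

Banerjee, S.; Sinclair, S. R.; Tambe, M.; Xu, L.; and Yu, C. L. 2022. Artificial Replay: A meta-algorithm for harnessing historical data in bandits. arXiv:2210.00025.

Chen, W.; Wang, Y.; Yuan, Y.; and Wang, Q. 2016. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR* 17.

Foster, D. J.; and Rakhlin, A. 2023. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58: 13–30.

Kleinberg, R. 2004. Nearly tight bounds for the continuum-armed bandit problem. In *NeurIPS*.

Kveton, B.; Wen, Z.; Ashkan, A.; and Szepesvári, C. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*. arXiv:1410.0949.

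Russo, D.; and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*.

Sankararaman, K. A.; and Slivkins, A. 2021. Bandits with knapsacks beyond the worst case. arXiv:2002.00253.

Slivkins, A. 2014. Contextual bandits with similarity information. *JMLR* 15.

Wang, Q.; and Chen, W. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NeurIPS*.

Xu, L.; Bondi, E.; Fang, F.; Perrault, A.; Wang, K.; and Tambe, M. 2021. Dual-mandate patrols: Multi-armed bandits for green security. In *AAAI*. arXiv:2009.06560.

Zuo, J.; and Joe-Wong, C. 2021. Combinatorial multi-armed bandits for resource allocation. arXiv:2105.04373.

## Appendix A: Proof of Theorem 1

We use the inequality of Hoeffding (1963): the average of $s$ independent $[0,1]$-valued variables differs from its mean by more than $r$ with probability at most $2e^{-2sr^2}$. We also use the integral bound $\sum_{k=1}^Kk^{-\alpha}\le K^{1-\alpha}/(1-\alpha)$ for $0<\alpha<1$.

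Under either discretization the grids are nested, so $m=N|\Psi_T|\le2N/\Delta_T$ arms appear by time $T$. We prove that in both cases

$$\mathrm{Reg}(T)\le NL\sum_{t=1}^T\Delta_t+2\sqrt{6mNT\log T}+R_{\max}\min\{2m,T\}.\tag{7}$$

Theorem 1 follows on substituting $\Delta_t=\Delta$, $m\le 2N/\Delta$, and $R_{\max}\le NL$.

**Step 1: Spoiled rounds.** Say that arm $a$ *spoils* round $t$ if it is first pulled in that round, or if $|\bar\mu_t(a)-\mu(a)|>r_t(a)$.

Each pull is chosen before its outcome is seen. The successive outcomes of $a$, continued by fresh draws after its last pull, are therefore i.i.d. For each $s\in\{1,\dots,t-1\}$, the average of the first $s$ outcomes misses $\mu(a)$ by more than $\sqrt{3\log t/(2s)}$ with probability at most $2t^{-3}$. So the expected number of rounds spoiled by $a$ is at most

$$1+\sum_{t\ge2}\frac{2(t-1)}{t^3}\le1+\sum_{t\ge2}\frac2{t(t+1)}=2.$$

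Charging $R_{\max}$ to each spoiled round gives the last term of (7).

**Step 2: Other rounds.** In an unspoiled round, every available arm satisfies $\mu\le\mathrm{selfUCB}_t\le\mu+2r_t$. By (3), each term of the minimum in (4) is then at least $\mu(a)$, while the term $b=a$ equals $\mathrm{selfUCB}_t(a)$. Arms of zero effort have $\mathrm{UCB}_t=\mu=0$. Thus (6) holds for either index.

Rounding $\vec\beta^\star$ down to $\Psi_t$ gives a feasible super arm $S$ and loses at most $NL\Delta_t$. By (6) and the choice of $S_t$,

$$\mu(\vec\beta^\star)-NL\Delta_t\le\sum_{a\in S}U_t(a)\le\sum_{a\in S_t}U_t(a)\le\mu(\vec\beta^{(t)})+\sum_{a\in S_t}\sqrt{\frac{6\log T}{n_t(a)}}.\tag{8}$$

**Step 3: Sorting.** List the counts $n_t(a)$, over all unspoiled rounds $t\le T$ and all $a\in S_t$, in nondecreasing order. There are at most $NT$ entries, and all are positive integers. An arm's count rises with every pull, so each value occurs at most $m$ times. Hence the $k$-th entry is at least $k/m$.

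The square roots in (8) therefore total at most

$$\sum_{k=1}^{NT}\sqrt{\frac{6m\log T}{k}}\le2\sqrt{6mNT\log T}.$$

Summing (8) over the unspoiled rounds gives the first two terms of (7). ∎

## Appendix B: Proof of Theorem 2

**The schedule.** We first prove (5). In phase $k$ we have $\Delta_t^3=\kappa/(L^2x_k)$.

Since $T_{j-1}\le T_j/8$ for all $j\ge1$, a round $t\le T$ in phase $k$ satisfies $t\le2x_k\log x_k$. This gives $x_k\ge t/(2\log T)$ when $x_k\le T$, and the same bound is trivial when $x_k>T$. The first estimate follows.

If round $T$ is in phase $k\ge1$, then $T_{k-1}<T$. This gives $x_{k-1}\le2T/\log T$ when $x_{k-1}\ge\sqrt T$. The same bound holds otherwise, because $\sqrt T\le2T/\log T$. Since $x_k=8x_{k-1}$, the second estimate follows.

**Substitution.** Let $\rho=N(\kappa LT^2\log T)^{1/3}$. By (5),

$$NL\sum_{t\le T}\Delta_t\le\tfrac32\,2^{1/3}\rho\le2\rho.$$

If $\Delta_T=1$, then $\mathrm{Reg}(T)\le NLT=NL\sum_t\Delta_t\le2\rho$, and we are done. Otherwise (5) gives

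$$W:=N\sqrt{T\log T/\Delta_T}\le2\rho/\sqrt\kappa,$$

so the second term of (7) is at most $7W\le14\rho$. It remains to bound the third term.

(a) For $\kappa=N$, it is at most $N\sqrt{2mT}\le2\sqrt N\,W\le4\rho$. The total is at most $20\rho$.

(b) For $\kappa=1$, it is at most $4N^2/\Delta_T\le11N^2(L^2T)^{1/3}$, which is at most $11\rho$ when $T\ge N^3L$. The total is at most $27\rho$. ∎

## Appendix C: Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Step 1 and inequality (6) are unchanged. For an optimal $S^\star$ and an unspoiled round,

$$F(S^\star,\mu)\le F(S^\star,U_t)\le F(S_t,U_t)\le F(S_t,\mu)+\gamma\Big(\frac{6\log T}{\min_{a\in S_t}n_t(a)}\Big)^{\omega/2}.$$

In Step 3, list only the smallest count of each unspoiled round. There are at most $T$ entries, and the $k$-th is still at least $k/m$. These rounds therefore cost at most

$$\sum_{k=1}^T\gamma\Big(\frac{6m\log T}{k}\Big)^{\omega/2}\le\frac{2\gamma}{2-\omega}(6m\log T)^{\omega/2}\,T^{1-\omega/2}.$$

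Spoiled rounds add at most $2mR_{\max}$ in expectation. ∎

*Proof of Corollary 5.* Let $n_t(a)$ and "first pulled" refer to online pulls. The radius is never larger than in Section 4.1, so only Step 1 needs checking.

With a fixed number of historical samples, the estimate after $s$ online pulls averages a fixed number, at least $s$, of independent $[0,1]$-valued variables with mean $\mu(a)$. The bound $2t^{-3}$ therefore still holds.

With $H$ rounds of adaptive history, an arm with finite radius has as its estimate the average of its first $q$ outcomes, history included, for some $1\le q\le t-1+H$. Under either convention its radius is at least $\sqrt{3\log t/(2q)}$. A union bound over $q$ raises the bound of Step 1 by $2H\sum_{t\ge1}t^{-3}\le3H$ rounds per arm, and each such round costs at most $R_{\max}$. ∎
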